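\documentclass[10pt, conference, compsocconf]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\def\E{{\mathbb E}}
\def\N{{\mathbb N}}
\def\R{{\mathbb R}}
\def\Prob{{\mathbb P}}
\def\e{\varepsilon}

\begin{document}
\title{A note on prescribing the sample complexity\\ of learning under a fixed input distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Pestov's theorem (2010) that a concept class shattering all finite subsets of an infinite set can be given any rate of sample complexity, from linear upwards, by a choice of input distribution. The distribution comes from a one-line recursion, and the estimates use the inequalities of Markov and Chebyshev and a union bound. The lower bound is proved as originally stated. So is the upper bound, at each fixed confidence, if the rate $f$ has $f(x)/x$ non-decreasing. Without these two provisos the original upper bound is false. We prove a corrected version for every rate and show that the corrections are needed.
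\end{abstract}

\section{Introduction}

Problem 12.6 in Vidyasagar's book \cite{vidyasagar} asks, among other things, whether a concept class can be learnable under a fixed distribution and still need superpolynomially many examples. The main theorem of Pestov \cite{pestov} gives a strong answer, which we paraphrase. Here $n(\e,\delta)$ is the sample complexity at accuracy $\e$ and confidence $1-\delta$.

{\em Suppose that all finite subsets of an infinite set are shattered by $\mathscr C$. Given $\e_k\downarrow0$ and a non-decreasing function $f(x)=\Omega(x)$, there is a distribution under which $\mathscr C$ is PAC learnable and, for each $\delta$,}
\begin{align}
n(\e_k,\delta)&=\Omega\bigl(f(1/\e_k)\bigr),\label{eq:Plow}\\
n(4\e_k,\delta)&=O\bigl(f(1/\e_k)+\log(1/\delta)\bigr).\label{eq:Pup}
\end{align}

As recounted in \cite{pestov}, examples of exponential growth had been found earlier by Benedek and Itai \cite{BI} and by Hammer \cite{hammer}. Lower bounds in the spirit of (\ref{eq:Plow}) go back to Devroye's theorem on slow convergence of classifiers (\cite{devroye}; \cite{DGL}, Theorem 7.2). Berend and Kontorovich (\cite{BK}, Proposition 4) prove an analogue for the mass missed by a sample. These two results have no matching upper bound.

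The only argument we know for the two-sided statement is the one in \cite{pestov}. It assembles a measure from uniform blocks, places a large separated subset of a Hamming cube on each block, and combines these subsets across blocks. Two theorems of \cite{BI} then convert packing and covering numbers into sample sizes.

Here we dispense with all of these tools. We lay down atoms one at a time, following a single rule:
\begin{center}
{\em when mass $t$ remains, the next atom gets mass $1/f(3/t)$.}
\end{center}
For every $\e$ at once, the atoms in the last $3\e$ of the mass then weigh at most $1/f(1/\e)$, and the earlier ones at least that much. A sample much smaller than $f(1/\e)$ misses most of the light atoms, and guessing their labels costs about $3\e/2>\e$. A sample that finds all but $\e$ of the mass of the heavy atoms leaves an error of at most $4\e$.

The estimates use classical ideas. Random labels on unseen points appear in \cite{devroye,EHKV}. A union bound that keeps each error set's own probability of survival is used by Haussler, Kearns, Seung and Tishby \cite{HKST}, and exponential moments of the missing mass by McAllester and Ortiz \cite{MO}. Hutter \cite{hutter} computes learning curves of given atomic distributions, guided by the principle that atoms of mass near $1/n$ govern the error after $n$ examples. Our recursion applies that principle in reverse.

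The statement itself needs some care. We prove (\ref{eq:Plow}) for every $f$ and every $\delta\in(0,1)$. But (\ref{eq:Pup}), read literally, is false: its constant cannot be uniform in $\delta$, and for some step functions $f$ it fails even at $\delta=1/4$. The estimate actually displayed in the proof in \cite{pestov} is
\begin{equation}\label{eq:Pactual}
8\e_k^{-2}\bigl(f(1/\e_k)+\log(1/\delta)\bigr).
\end{equation}
Our upper bound is of smaller order than (\ref{eq:Pactual}) for every $f$. It gives (\ref{eq:Pup}) at each fixed $\delta$ whenever $f(x)/x$ is eventually non-decreasing.

Section II fixes the terminology and records one observation. Section III proves the theorem and then gives the two counterexamples, on which the proof does not depend.

\section{Learnability and unseen points}

\subsection{PAC learnability under a fixed distribution}

Concepts are Borel subsets of a standard Borel domain, which carries a probability measure $\mu$. A learning rule receives a sample $\sigma$ of $n$ independent $\mu$-distributed points, labelled by a target $C\in\mathscr C$, and returns a hypothesis $H$. Its {\em error} is $\mu(H\triangle C)$. For $\e>0$ and $0<\delta<1$, let $n(\e,\delta)$ be the least $n$ for which some rule has error at most $\e$ with probability at least $1-\delta$, whatever the target. The class is {\em PAC learnable} if all these numbers are finite.

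Our lower bounds allow the rule to know $\mu$, to be randomized, and to return hypotheses outside $\mathscr C$. Our upper bound holds for every {\em consistent} rule, that is, one whose hypothesis agrees with the target on $\sigma$. Points outside $\sigma$ are called {\em unseen}. Logarithms are natural.

\subsection{Guessing the unseen labels}

The usual random labelling argument takes the following form.

\begin{observation}\label{o:guess}
Let $\mu$ give masses $p_i$ to the points of a countable set $X=\{x_i\}$, with $\sum p_i=1$, and let $\mathscr C$ shatter all finite subsets of $X$. If $n\geq n(\e,\delta)$, then
\[
\Prob\Bigl\{\sum_{x_i\notin\sigma}p_i\xi_i\leq\e\Bigr\}\geq1-\delta,
\]
where the $\xi_i\in\{0,1\}$ are fair coins, independent of each other and of the $n$-sample $\sigma$.
\end{observation}

\begin{IEEEproof}
Take a rule that learns $\mathscr C$ from $n$ examples with parameters $\e,\delta$. Given $A\subseteq X$ and $\eta>0$, some $C\in\mathscr C$ agrees with $A$ on a finite set of measure at least $1-\eta$. The sets $A$ and $C$ label $\sigma$ alike with probability at least $1-n\eta$. So on the target $A$ the rule has error at most $\e+\eta$ with probability at least $1-\delta-n\eta$. Letting $\eta\downarrow0$, we see that the rule learns every $A\subseteq X$ with parameters $\e,\delta$.

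Now choose $A$ by tossing a fair coin at each point. Given the labelled sample and the hypothesis, the indicators of mistakes at the unseen points are independent fair coins.
\end{IEEEproof}

\section{One recursion produces every rate}

For a non-decreasing $f\colon\R_+\to\R_+$ with $f(x)=\Omega(x)$, put
\[
f^*(x)=\sup_{1\leq y\leq x}f(y)\log(ex/y),\qquad x\geq1.
\]
Clearly $f(x)\leq f^*(x)\leq f(x)\log(ex)$. If $f(x)/x$ is eventually non-decreasing, then $f^*(x)=f(x)$ for large $x$. Indeed, $\log(ex/y)\leq x/y$, and a bounded range of $y$ contributes only $O(\log x)$.

\begin{theorem}\label{th:main}
Suppose that all finite subsets of an infinite set are shattered by $\mathscr C$, and let $f$ be non-decreasing with $f(x)=\Omega(x)$. Then $\mathscr C$ is PAC learnable under a purely atomic measure $\mu$ such that, as $\e\to0$,
\begin{equation}\label{eq:low}
n(\e,\delta)=\Omega\bigl(f(1/\e)\bigr)
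\end{equation}
for each $\delta\in(0,1)$, and
\begin{equation}\label{eq:up}
n(4\e,\delta)=O\bigl(f^*(1/\e)+\e^{-1}\log(1/\delta)\bigr)
\end{equation}
uniformly in $\delta$.
\end{theorem}

\begin{IEEEproof}
We may assume $f(x)\geq4x$. Otherwise pass to $\max\{bf(x),4x\}$ with a large constant $b$, which for large $x$ just multiplies $f$ and $f^*$ by $b$.

{\em The measure.} Set $t_0=1$ and
\[
p_i=\frac1{f(3/t_i)},\qquad t_{i+1}=t_i-p_i.
\]
Since $p_i\leq t_i/12$, we have $t_{i+1}\geq\frac{11}{12}t_i>0$. Also $t_i\downarrow0$, because a limit $t>0$ would force $p_i\geq1/f(3/t)$ for all $i$. Hence $\sum_{j\geq i}p_j=t_i$. Choose distinct points $x_0,x_1,\ldots$ of the given infinite set and put $\mu\{x_i\}=p_i$.

Fix $\e<1/3$, write $N=f(1/\e)$, and let $d$ be the first index with $t_d\leq3\e$. Then
\begin{equation}\label{eq:tail}
\tfrac{11}4\e<t_d\leq3\e,
\end{equation}
and, $f$ being non-decreasing,
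\begin{equation}\label{eq:split}
p_i\geq1/N\ \ (i<d),\qquad p_i\leq1/N\ \ (i\geq d).
\end{equation}

{\em The lower bound.} Let $r=\lceil50/(1-\delta)\rceil$, let $\e$ be so small that $d\geq r$, and let $n\geq n(\e,\delta)$. Give $x_i$ the weight $w_i=\min\{p_i,1/N\}$ if $i\geq d-r$, and $w_i=0$ otherwise. By (\ref{eq:split}) the total weight is $t_d+r/N$. The expected weight of the points seen in $\sigma$ is at most
\[
\sum_{i\geq d-r}\frac{np_i}N=\frac{nt_{d-r}}N\leq\frac{3\cdot2^r\e n}N.
\]
By Markov's inequality, this weight exceeds $\e/4$ with probability at most $12\cdot2^rn/N$. For any other sample, (\ref{eq:tail}) shows that the unseen weight is $u\geq5\e/2+r/N$. Given such a sample, $Z=\sum_{x_i\notin\sigma}w_i\xi_i$ has mean $u/2\geq\e+u/10$ and variance at most $u/(4N)$. By Chebyshev's inequality, $Z\leq\e$ with probability at most $25/(Nu)\leq25/r$. As $w_i\leq p_i$, Observation \ref{o:guess} yields
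\[
1-\delta\leq12\cdot2^rn/N+25/r.
\]
Thus $n\geq(1-\delta)2^{-r}N/24$, which is (\ref{eq:low}).

{\em The upper bound.} Write $M=f^*(1/\e)$. For $i<d$, taking $y=3/t_i$ in the definition of $f^*$ gives $Mp_i\geq\log(et_i/(3\e))\geq1$. Therefore
\[
e^{-2Mp_i}\leq\frac{2\e^2}{t_i^2}\leq\frac{2M\e^2p_i}{t_it_{i+1}}
=2M\e^2\Bigl(\frac1{t_{i+1}}-\frac1{t_i}\Bigr),
\]
and by (\ref{eq:tail}),
\[
\sum_{i<d}e^{-2Mp_i}\leq2M\e^2/t_d\leq M\e.
\]
Suppose a consistent rule has error above $4\e$. Since $t_d\leq3\e$, the sample must miss some $A\subseteq\{x_0,\ldots,x_{d-1}\}$ with $\mu(A)>\e$. For $n\geq2M$, the union bound over these sets shows that the probability of this is at most
\begin{align*}
\sum_{A\colon\mu(A)>\e}e^{-n\mu(A)}
&\leq e^{-(n-2M)\e}\sum_Ae^{-2M\mu(A)}\\
&=e^{-(n-2M)\e}\prod_{i<d}\bigl(1+e^{-2Mp_i}\bigr)\\
&\leq e^{-(n-3M)\e}.
\end{align*}
So any $n\geq3M+\e^{-1}\log(1/\delta)$ suffices. This proves (\ref{eq:up}), and with it PAC learnability.
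\end{IEEEproof}

\begin{remark}
The $r$ extra atoms and Chebyshev's inequality are needed only for $\delta\geq1/2$. If $\delta<1/2$, take $r=0$. When $u\geq5\e/2$, the variable $Z$ is symmetric about $u/2>\e$, so $Z\leq\e$ with probability at most $1/2$. Hence $1-\delta\leq1/2+6n/N$. Under the normalization $f(x)\geq4x$ this gives, for all $\e<1/3$,
\[
n(\e,\delta)\geq\frac{1-2\delta}{12}\,f(1/\e).
\]
\end{remark}

The measure does not depend on a sequence of accuracies. Restricting to such a sequence, we return to the formulation of \cite{pestov}.

\begin{corollary}\label{c:seq}
Let $\mathscr C$ and $f$ be as in Theorem \ref{th:main}, and let $\e_k\downarrow0$. Allow the implied constants to depend on $\delta$.

(a) Under the measure of the theorem, (\ref{eq:Plow}) holds, and (\ref{eq:Pup}) holds up to a factor $\log(1/\e_k)$. If $f(x)/x$ is eventually non-decreasing, (\ref{eq:Pup}) holds with no extra factor.

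(b) For every $f$ there is also a measure under which (\ref{eq:Pup}) holds with no extra factor and (\ref{eq:Plow}) holds along a subsequence.
\end{corollary}

\begin{IEEEproof}
Part (a) follows from the properties of $f^*$ and from $1/\e=O(f(1/\e))$. For (b), put $c_k=\e_kf(1/\e_k)$, and discard finitely many terms so that $\inf c_k>0$. Apply (a) to
\[
g(x)=x\inf\{c_k\colon1/\e_k\geq x\},
\]
for which $g(x)/x$ is non-decreasing. We have $g(1/\e_k)\leq f(1/\e_k)$ for all $k$. Moreover, $g(1/\e_k)\geq f(1/\e_k)/2$ for the infinitely many $k$ with $c_k\leq2\inf_{j\geq k}c_j$.
\end{IEEEproof}

\begin{corollary}
Theorem \ref{th:main} and Corollary \ref{c:seq} apply to Sontag's sigmoidal network, with a measure on $\R$.
\end{corollary}

\begin{IEEEproof}
We argue as in \cite{pestov}. The network shatters real inputs $y_1,\ldots,y_m$ whenever $1,y_1,\ldots,y_m$ are linearly independent over the rationals (\cite{sontag}, pp.~42--43). So it shatters all finite subsets of $\{\pi,\pi^2,\ldots\}$.
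\end{IEEEproof}

It remains to justify the two differences between (\ref{eq:up}) and (\ref{eq:Pup}). In both examples the domain is $\N$, the class $\mathscr C$ consists of all its subsets, and $\mu=(p_i)$ is {\em any} probability measure satisfying (\ref{eq:Plow}) at $\delta=1/4$.

\begin{example}
{\em The confidence term needs the factor $1/\e$.}
The measure $\mu$ has infinitely many atoms, since otherwise a sample of bounded size would contain them all with probability at least $3/4$. Take an atom of mass $p\leq1/2$. If $4\e<p$ and $n=n(4\e,\delta)$, Observation \ref{o:guess} gives $\delta\geq\frac12(1-p)^n\geq\frac12e^{-2pn}$, that is,
\[
n(4\e,\delta)\geq\frac1{2p}\log\frac1{2\delta}.
\]
Fix a large $k$ and let $\delta\to0$. We find that a constant in (\ref{eq:Pup}) independent of $k$ and $\delta$ would be at least $1/(2p)$. This is impossible, as $p$ can be arbitrarily small. The choice $\e=p/5$ shows that the term $\e^{-1}\log(1/\delta)$ has the right order at arbitrarily small $\e$.
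\end{example}

\begin{example}\label{ex:log}
{\em Even at $\delta=1/4$, one cannot always replace $f^*$ by $f$.}
Let $\e_k=1/k$, $a_0=0$, $a_{j+1}=2^{a_j}$, and set $f(x)=a_{j+1}$ for $a_j<x\leq a_{j+1}$. Then $f$ is non-decreasing and $f(x)\geq x$. Take $j$ large and write $a=a_j+1$ and $F=a_{j+1}$, so that $f(a)=f(F)=F$. By (\ref{eq:Plow}) there is $c\in(0,1)$, independent of $j$, with
\[
l:=\lceil cF\rceil<n(1/a,1/4).
\]
Put $m=\max\{F,n(4/F,1/4)\}\geq l$, and let $U_n$ be the mass left unseen by an $n$-sample.

With $l$ examples, a consistent rule has error at most $U_l$. Hence $\Prob\{U_l>1/a\}>1/4$, and $\E U_l\geq1/(4a)$.

With $m$ examples, the sum in Observation \ref{o:guess} is, given $\sigma$, symmetric about $U_m/2$. Hence $\Prob\{U_m>8/F\}\leq1/2$. The events that two distinct points are unseen are negatively correlated, because $1-p-q\leq(1-p)(1-q)$. Consequently
\[
\operatorname{Var}U_m\leq\sum_ip_i^2(1-p_i)^m\leq1/m\leq1/F,
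\]
and Chebyshev's inequality gives $\E U_m\leq8/F+2/\sqrt F\leq F^{-1/3}$.

Jensen's inequality links the two estimates:
\[
F^{-1/3}\geq\sum_ip_i(1-p_i)^m\geq(\E U_l)^{m/l}\geq(4a)^{-m/l}.
\]
Thus $m\geq cF\log F/(3\log(4a))$. For large $j$ this exceeds $F$, so
\[
\frac{n(4/F,1/4)}{f(F)}\geq\frac{c\log F}{3\log(4a)}\longrightarrow\infty,
\]
and (\ref{eq:Pup}) fails. The same argument works with $a_{j+1}$ as large as we please in terms of $a_j$. So no function that is $o(\log(1/\e_k))$ can replace the logarithmic factor in Corollary \ref{c:seq}(a) for all $f$.
\end{example}

\section{Conclusion}

Choosing each atom as a function of the remaining mass reduces Pestov's theorem to the two relations (\ref{eq:tail}) and (\ref{eq:split}) and a telescoping sum.

The proof also bears on the ``sample complexity alternative'' conjectured in \cite{pestov}. This asserts that, under any family of distributions, either all learnable classes have sample complexity $O(1/\e)$ or arbitrarily fast growth occurs. Our proof of (\ref{eq:up}) makes no use of shattering. So, under the measure $\mu$ built from $f(x)=x^2$, every class has sample complexity $O(\e^{-2})$ at fixed confidence, and some class needs $\Omega(\e^{-2})$. The alternative therefore fails for the family $\{\mu\}$. For the same reason, the corollary in \cite{pestov} on arbitrary distributions of infinite support needs a further hypothesis, such as absence of atoms.

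A gap remains between the sufficient condition $f^*=O(f)$ and the obstruction in Example \ref{ex:log}.

{\em Problem.} For which non-decreasing $f$ is there a measure on $\N$ under which the class of all subsets satisfies both $n(\e,1/4)=\Omega(f(1/\e))$ and $n(4\e,1/4)=O(f(1/\e))$?

\end{document}
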